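\documentclass[aps,prb,twocolumn,amsmath,amssymb]{revtex4-2}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Circular law for the non-Hermitian Sachdev-Ye-Kitaev model at large interaction order, and its double-scaled deformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the limiting eigenvalue distribution of the non-Hermitian Sachdev-Ye-Kitaev (SYK) model of $N$ Majorana fermions with complex Gaussian couplings of even order $q$, when $q^2/N\to\lambda\in(0,\infty]$ and $q\le N^{1-\epsilon}$. For $\lambda=\infty$ it is the circular law. In the double-scaling limit it is the Brown measure of a $Q$-circular operator, with $Q=e^{-2\lambda}$. No regularizing noise is added, although the Hamiltonian has only $D^{o(1)}$ random parameters in dimension $D$. For the crossover between real and complex couplings we prove the corresponding elliptic laws, after a vanishing fraction of the couplings is detuned by a random relative amount of at most $N^{-\ln N}$. These results fix the initial decay of the dissipative spectral form factor. We also show that the scale $q\sim\sqrt N$ is sharp: for $q=o(\sqrt N)$ the eigenvalues do not follow the Brown measure predicted by the moments.
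\end{abstract}

\maketitle

\textit{Introduction.--}
The complex spectra of chaotic open many-body systems are commonly compared with those of the Ginibre ensembles~\cite{ginibre}. A standard test case is the Sachdev-Ye-Kitaev (SYK) model with complex couplings~\cite{gsv}. Sen, Kumar, Sarkar and Kulkarni~\cite{sksk} computed the dissipative spectral form factor (DSFF)~\cite{lpc} of the elliptic Ginibre unitary ensemble (eGinUE), whose asymptotics were analyzed further in Ref.~\cite{abo}. They also introduced a crossover SYK (cSYK) model and found numerically that its late-time DSFF follows that of eGinUE. Beneath such comparisons lies a more basic question: where in the complex plane are the eigenvalues of the many-body Hamiltonian? For real couplings the method of moments gives a Gaussian, a $Q$-Gaussian or a semicircle, according to the size of $q^2/N$~\cite{es,ftw}. For complex couplings the density has been studied numerically and heuristically~\cite{gjrv,dk}, but we know of no limit theorem for the interacting model.

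The difficulty is that moments do not determine the eigenvalues of a non-normal matrix. One must also rule out extremely small singular values. Proofs of the circular and elliptic laws~\cite{tv,nor}, including recent ones for inhomogeneous matrices~\cite{hs}, rely on independent entries or pairs of entries. The SYK Hamiltonian has far fewer random parameters than rows. Adding a small Ginibre matrix removes the difficulty~\cite{sniady}, but it changes the model.

In this work we show that, at large interaction order, the SYK model supplies its own regularization. This gives the circular law for $\sqrt N\ll q\le N^{1-\epsilon}$ and identifies the density of states in the double-scaling limit. The results extend across the crossover, provided a few couplings are given a superpolynomially small random detuning. For $q\ll\sqrt N$ we prove that the prediction of the moments is false.

\textit{Dissipative Spectral Form Factor (DSFF).--}
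Let a $D$-dimensional matrix have eigenvalues $z_j=x_j+iy_j$ and empirical distribution $\mu=D^{-1}\sum_j\delta_{z_j}$. In the normalization of Ref.~\cite{sksk}, its DSFF is
\begin{equation}\label{dsff}
\mathcal F(t,s)=D\;\E\Big|\int e^{i(tx+sy)}\,d\mu\Big|^2 .
\end{equation}
Its decay at times of order one, which begins the \emph{dip}, is therefore governed by the limit of $\mu$. For eGinUE with symmetry-breaking parameter $\tau\in[0,1)$, this limit is the uniform law on the ellipse~\cite{scss}
\begin{equation}\label{ellipse}
\frac{x^2}{(1+\tau)^2}+\frac{y^2}{(1-\tau)^2}\le1 .
\end{equation}

\textit{Crossover SYK (cSYK).--}
Let $N$ and $q$ be even. The Majorana operators obey $\{\chi_i,\chi_j\}=2\delta_{ij}$ and act in dimension $D=2^{N/2}$. For a set $I=\{i_1<\dots<i_k\}$ of even size, the monomial $\chi_I=i^{k/2}\chi_{i_1}\cdots\chi_{i_k}$ is Hermitian and unitary. With $m=\binom Nq$, the Hamiltonian is
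\begin{equation}\label{model}
H=\frac1{\sqrt m}\sum_{|I|=q}\big(\sqrt\tau\,\xi_I+\sqrt{1-\tau}\,\zeta_I\big)\chi_I .
\end{equation}
Here the $\xi_I$ are standard real and the $\zeta_I$ standard complex Gaussian variables, all independent. The real and imaginary parts of a coupling have variances in the ratio $(1+\tau):(1-\tau)$, so this is the model of Ref.~\cite{sksk} up to an overall factor. At $\tau=0$ it is the usual non-Hermitian SYK model.

To define the detuning, call the last $K=2\lceil\ln^4N\rceil+1$ fermions \emph{marked}. Let $H(w)$ be obtained from Eq.~\eqref{model} by replacing $\xi_I$ with $w\xi_I$ whenever $I$ contains a marked fermion. This affects a fraction at most $Kq/N$ of the couplings. We have $H(1)=H$, and $H(w)=H$ for every $w$ when $\tau=0$.

\textit{Calculations and results.--}
Let $s_1,s_2$ be standard $Q$-Gaussian operators~\cite{bs}. Their mixed moments follow Wick's rule with a factor $Q$ for each crossing. Put
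\begin{equation}
h_{Q,\tau}=\sqrt{\tfrac{1+\tau}2}\,s_1+i\sqrt{\tfrac{1-\tau}2}\,s_2 .
\end{equation}
If $q\le N/2$ and $q^2/N\to\lambda\in[0,\infty]$, the expected mixed moments of $H$ and $H^\dagger$ converge to those of $h_{Q,\tau}$ and its adjoint, with $Q=e^{-2\lambda}$~\cite{ps}. The eigenvalue distribution that these moments predict is the Brown measure $\nu_{Q,\tau}$, the probability measure defined by
\begin{equation}\label{brown}
\int\ln|z'-z|\,d\nu_{Q,\tau}(z')=\tr\ln|h_{Q,\tau}-z| .
\end{equation}
Throughout, $\tr$ is the normalized trace. The measure $\nu_{0,\tau}$ is uniform on the ellipse~\eqref{ellipse}~\cite{bl}, and $\nu_{1,\tau}$ is a complex Gaussian law.

\begin{theorem}\label{main}
Fix $\epsilon>0$. Let $N\to\infty$ with $N,q$ even, $q\le N^{1-\epsilon}$ and $q^2/N\to\lambda\in(0,\infty]$, and set $Q=e^{-2\lambda}$.

(i) For $\tau=0$, the empirical eigenvalue distribution of $H$ converges weakly in probability to $\nu_{Q,0}$. If $\lambda=\infty$, the limit is the uniform law on the unit disk.

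(ii) For fixed $0<\tau<1$, let $w$ be uniform on $[1-N^{-\ln N},1]$ and independent of the couplings. Then the empirical eigenvalue distribution of $H(w)$ converges weakly in probability to $\nu_{Q,\tau}$. If $\lambda=\infty$, the limit is the elliptic law.
\end{theorem}

In either case, Eq.~\eqref{dsff} and bounded convergence give $\mathcal F(t,s)/D\to|\int e^{i(tx+sy)}d\nu_{Q,\tau}|^2$ at fixed $t,s$. For $\lambda=\infty$ this reads
\begin{equation}
\frac{\mathcal F(t,s)}D\to\frac{4J_1(k)^2}{k^2},\quad k^2=(1+\tau)^2t^2+(1-\tau)^2s^2,
\end{equation}
which is the Bessel decay found for eGinUE in Ref.~\cite{sksk}. For finite $\lambda$ and $\tau>0$ the limiting distribution differs from that of eGinUE, since $\int z^4\,d\nu_{Q,\tau}=(2+Q)\tau^2$.

The proof, given in the Supplemental Material, amounts to a sharp lower bound on $\E\ln|\det(H(w)-z)|$. It has three steps.

First, deleting rotationally invariant couplings cannot increase this quantity. At $w=0$ we may therefore use the marked fermions as an ancilla register. This produces about $N^7$ identical copies of one slightly smaller system, joined by weak Gaussian couplings.

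Second, a single copy has few small singular values. A matrix form of reverse hypercontractivity gives a power-law bound on their number. An extrapolation in the interaction order then shows that the fraction below $e^{-\ln^5N}$ is smaller than any power of $1/N$.

Third, the remaining singular values are lifted. Deleting more couplings arranges most of the copies in a cycle of length $L$ and wires the others into a circuit $U$. The determinant then reduces to $\det(M^L+\zeta^LU)$, where $M$ describes one copy. A sum of $O(N)$ Clifford unitaries is enough to bound the inverse of this matrix, and the copies spent on the circuit are a negligible fraction of the total.

Lower bounds by subharmonicity go back to Herman~\cite{herman}. The use of many copies is suggested by the blow-ups in the theory of noncommutative rank~\cite{dm}, and the encoding of a computation in a determinant is due to Valiant~\cite{valiant}.

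\textit{Low interaction order.--}
For $q=o(\sqrt N)$ the Hermitian and anti-Hermitian parts of $H$ commute in the limit. The moments then predict the Gaussian $\nu_{1,\tau}$, for which $\int|z|^2d\nu_{1,\tau}=1$. The true spectrum is narrower.

\begin{theorem}\label{narrow}
For all even $N,q$ with $2\le q\le N-2$ and all $\tau\in[0,1]$, the eigenvalues of $H$ satisfy
\begin{equation}
\E\,\frac1D\sum_j|z_j|^2\le1-\frac{1-\tau}{13000}.
\end{equation}
\end{theorem}

The constant is not optimized; what matters is that it is independent of $N$ and $q$. By Fatou's lemma, for fixed $\tau<1$ the eigenvalue distribution cannot converge to $\nu_{1,\tau}$. Thus Theorem~\ref{main}(i) is false for $\lambda=0$, and in particular for $q=4$. The two theorems together also show that $\nu_{Q,0}$ does not tend to $\nu_{1,0}$ as $Q\to1$.

\textit{Discussion.--}
For $q\le N^{1-\epsilon}$ and $q^2/N\to\lambda$, the eigenvalues of the non-Hermitian SYK model follow the Brown measure of its limiting moments if and only if $\lambda>0$. When $\lambda=\infty$, its density of states and the initial decay of its DSFF are those of the Ginibre ensemble.

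Several questions remain. For $\tau>0$ we expect the detuning to be unnecessary, but our argument does not exclude that $w=1$ is an exceptional point. For $0<Q<1$ we have no closed form for the density defined by Eq.~\eqref{brown}. For $q=o(\sqrt N)$ we have not determined the limit or shown that it exists. Finally, the \emph{ramp} and \emph{plateau} of the DSFF involve much finer scales than those treated here.

\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\onecolumngrid
\newpage
\begin{center}
\textbf{\underline{Supplemental Material}}
\end{center}

Section~\ref{S1} reduces the problem to an auxiliary model with many identical copies. Section~\ref{S2} counts the small singular values of one copy, and Sec.~\ref{S3} bounds the determinant of the auxiliary model from below. Theorem~\ref{main} is deduced in Sec.~\ref{S4}. Section~\ref{S5}, which is independent of the others, proves Theorem~\ref{narrow}.

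\section{Reduction to an auxiliary model}\label{S1}

In Secs.~\ref{S1}--\ref{S4} we assume the hypotheses of Theorem~\ref{main}, fix $z\in\mathbb C$ and take $N$ large. The constants $c,C>0$ do not depend on $N$ or on the cutoff $\eta\in(0,1]$.

We write $\|W\|$ for the operator norm and $\|W\|_2^2=\tr W^\dagger W$. Let $n_\eta(W)$ be the fraction of singular values of $W$ below $\eta$, and put
\[
\ell(W)=\tr\ln|W|,\qquad \ell_\eta(W)=\tr\ln\max(|W|,\eta).
\]
Thus $\ell(W)$ is $\ln|\det W|$ divided by the dimension. We have
\begin{equation}\label{ellprop}
\ell\le\ell_\eta,\qquad |\ell_\eta(W)-\ell_\eta(W')|\le\frac{\|W-W'\|_2}\eta,\qquad
\ell_\eta-\ell_{\eta'}=\int_{\eta'}^\eta n_s\,\frac{ds}s\quad(\eta'<\eta).
\end{equation}
The parameters of the proof are
\[
\eta_*=N^{-\epsilon/10},\qquad \sigma=e^{-\ln^5N},\qquad p=\lceil\ln^3N\rceil,\qquad r=2^b\in[N^7,2N^7).
\]

The number $N'=N-K$ of unmarked fermions is odd. Their even monomials therefore span a full matrix algebra $\mathfrak A$ of size $D'=2^{(N'-1)/2}$. Up to signs, these monomials are exactly the Pauli strings on $(N'-1)/2$ qubits. In Secs.~\ref{S1}--\ref{S3}, $I$ ranges over even sets of unmarked fermions.

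Let $H'$ be the part of Eq.~\eqref{model} that contains no marked fermion. Using new independent standard complex Gaussians, define
\begin{equation}
X=H'-z,\qquad Y=X+\frac1{\sqrt m}\sum_{d=1}^{2p}\ \sum_{|I|=q-2d}\zeta_I\chi_I .
\end{equation}
For $|w|\le2$ we have
\begin{equation}\label{close}
\E\|H(w)-z-X\|_2^2+\E\|Y-X\|_2^2\le CKq/N\le\eta_*^4 .
\end{equation}
Let $\mathcal V$ be the span of the $\chi_I$ with $|I|=q-2b$. Let $G$ be $m^{-1/2}$ times a standard complex Gaussian vector in $(\mathcal V\otimes M_r,\|\cdot\|_2)$, independent of $Y$.

\begin{lemma}\label{reduce}
$\E\,\ell(H(0)-z)\ge\E\,\ell(Y\otimes1_r+G)$.
\end{lemma}

\emph{Proof.} Let $\Gamma$ be a multiple of a standard complex Gaussian vector in a space of matrices, and let $\Pi$ be an orthogonal projection on that space. For every fixed matrix $W$,
\begin{equation}\label{jensen}
\E\,\ell(W+\Gamma)\ge\E\,\ell(W+\Pi\Gamma).
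\end{equation}
Indeed, $(1-\Pi)\Gamma$ is independent of $\Pi\Gamma$, its law is invariant under multiplication by a phase, and $u\mapsto\ell(W+\Pi\Gamma+u(1-\Pi)\Gamma)$ is subharmonic.

In $H(0)$ every term containing a marked fermion has a rotationally invariant coupling, so Eq.~\eqref{jensen} lets us delete any set of such terms. Choose $2b+1$ marked fermions. Their even monomials $\chi_J$ form an orthonormal basis of a copy of $M_r$. From disjoint pairs of other marked fermions, form commuting bilinears $Z_1,\dots,Z_{2p+b}$ with eigenvalues $\pm1$. Among the marked terms keep only
\[
\chi_I\,Z_1\cdots Z_d\quad(|I|=q-2d,\ 1\le d\le2p),\qquad
\chi_I\,\chi_J\,Z_{2p+1}\cdots Z_{2p+b-|J|/2}\quad(|I|=q-2b).
\]
These are distinct monomials of degree $q$. Their couplings have variance $(1-\tau)/m$.

The $Z_j$ commute with the resulting Hamiltonian, and their eigenvalues can be absorbed into the signs of the couplings. On each joint eigenspace we thus obtain identical copies of a matrix distributed as $X\otimes1_r+\sqrt{1-\tau}\,[(Y-X)\otimes1_r+G]$. For $\tau=0$ this is the assertion. For $\tau>0$ the lemma is to be read with the constant factor $\sqrt{1-\tau}$ included in the definitions of $Y-X$ and $G$, and we use this convention from now on. \hfill$\square$

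\section{Small singular values}\label{S2}

\begin{lemma}\label{wegner}
There is $\gamma>0$ such that

(a) $\E\,n_\eta(X)+\E\,n_\eta(Y)\le C\eta^\gamma$ for $\eta_*\le\eta\le1$;

(b) $\E\,n_\sigma(Y)\le\exp(-c\ln^{3/2}N)$.
\end{lemma}

\subsection{Preliminary identities}

For $W=X$ or $W=Y$, set
\[
A=\eta^2(W^\dagger W+\eta^2)^{-1},\qquad B=\eta^2(WW^\dagger+\eta^2)^{-1},\qquad f=\E\tr A .
\]
Then $0\le A,B\le1$ and $\tr A=\tr B\ge n_\eta(W)/2$, so it suffices to bound $f$.

We regard $A$ and $B$ as functions of independent standard real Gaussians $g_a$, two for each monomial. They are the diagonal blocks of $-i\eta(\mathbf W-i\eta)^{-1}$, where $\mathbf W$ is the Hermitian block matrix with off-diagonal blocks $W$ and $W^\dagger$. Differentiation shows that $\tr(\chi_IA)$ is $\eta^{-1}$-Lipschitz in $W$ for the norm $\|\cdot\|_2$. Together with the Gaussian Poincar\'e inequality, it gives
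\begin{equation}\label{deriv}
\|\partial_aA\|\le\frac1{\sqrt m\,\eta},\qquad \|\partial_a\partial_{a'}A\|\le\frac2{m\eta^2},\qquad
\operatorname{Var}\tr(\chi_IA)\le\frac1{m\eta^2}.
\end{equation}
The same bounds hold for $B$.

\emph{Covariance.} Call an $\mathfrak A$-valued function $F$ \emph{covariant} if, for every $i\le N'$, reversing the couplings of all monomials that contain $i$ turns $F$ into $\chi_iF\chi_i$. Both $A$ and $B$ are covariant. Let $h_\alpha$ be the orthonormal Hermite polynomials in the $g_a$. Let $k_i(\alpha)$ be the degree of $h_\alpha$ in the variables whose monomial contains $i$, and put $I(\alpha)=\{i:k_i(\alpha)\text{ is odd}\}$. Conjugation by $\chi_i$ multiplies the coefficient of $h_\alpha$ in a covariant $F$ by $(-1)^{k_i(\alpha)}$. Hence
\begin{equation}\label{hermite}
F=\sum_\alpha F_\alpha\,h_\alpha\,\chi_{I(\alpha)}\qquad\text{with scalars }F_\alpha .
\end{equation}
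In particular, $\E F$ is a multiple of the identity.

\emph{Integration by parts.} Let $\cM_k(F)$ be the average of $\chi_IF\chi_I$ over $|I|=k$. Let $W_k$ be the part of $W$ that carries the variables $\zeta_I$ with $|I|=k$, and put $v_k=\E\|W_k\|_2^2$. With $R=(W^\dagger W+\eta^2)^{-1}$, Gaussian integration by parts and $1-WRW^\dagger=B$ give
$\E\tr(RW^\dagger W_k)=v_k\eta^{-2}\,\E\tr(\cM_k(A)B)$. Since $\|RW^\dagger\|\le1/(2\eta)$,
\begin{equation}\label{sd}
0\le\E\tr\big(\cM_k(A)B\big)\le\frac\eta{2\sqrt{v_k}} .
\end{equation}
We have $v_q\ge(1-\tau)/2$. For $W=Y$ we also have $v_{q-2d}\ge cN^{-4p}$ for $d\le2p$.

\emph{Eigenvalues of $\cM_k$.} We have $\cM_k(\chi_I)=\kappa_k(|I|)\chi_I$. Here $\kappa_k(j)=\E(-1)^{\omega}$, where $\omega$ is the size of the intersection of a fixed $j$-subset of $\{1,\dots,N'\}$ with a uniform $k$-subset. This definition also makes sense for odd $k$. A hypergeometric variable is a sum of independent Bernoulli variables~\cite{vm}; call their means $\pi_i$. Then $\kappa_k(j)=\prod_i(1-2\pi_i)$, and so
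\begin{equation}\label{kbound}
|\kappa_k(j)|\le e^{-y},\qquad y=2\operatorname{Var}\omega=\frac{2k(N'-k)\,j(N'-j)}{N'^2(N'-1)} .
\end{equation}
We shall also need
\begin{equation}\label{kapprox}
|\kappa_q(j)-e^{-2qj/N'}|\le N^{-\epsilon/2}\qquad(j\le N'/2).
\end{equation}
To see this, put $\bar\omega=qj/N'=\sum_i\pi_i$. If $\bar\omega\ge4\ln N$, both terms are at most $N^{-2}$ in modulus, by Eq.~\eqref{kbound}. Otherwise the difference is at most
$2\sum_i\pi_i^2=2(\bar\omega-\operatorname{Var}\omega)\le2\bar\omega(q+j)/N'\le C(q/N)\ln^2N$, where we used $q^2\ge cN$.

\subsection{Reverse hypercontractivity}

Let $T_t$ be the Ornstein-Uhlenbeck semigroup, $T_th_\alpha=e^{-t|\alpha|}h_\alpha$. The next lemma is a matrix form of Borell's inequality~\cite{borell}. Its proof follows the scheme of Ref.~\cite{mos}, with a matrix entropy inequality of the kind studied in Ref.~\cite{ct}.

\begin{lemma}\label{reverse}
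For every $t_0>0$, \ $\E\tr\big((T_{t_0}A)B\big)\ge f^{\,2/(1-e^{-t_0})}$.
\end{lemma}

\emph{Proof.} Add a positive constant to $A$ and $B$, to be sent to zero at the end. All functions below are then smooth, bounded, and bounded away from zero. Write $\cE(F,F')=\sum_a\E\tr(\partial_aF\,\partial_aF')$.

The expression $\tr(\partial_aF\,\partial_a\ln F)=\int_0^\infty\tr[(\partial_aF)(F+u)^{-1}]^2du$ is jointly convex in $(F,\partial_aF)$~\cite{lieb}. Since $\partial_aT_t=e^{-t}T_t\partial_a$, Jensen's inequality gives $\cE(T_tF,\ln T_tF)\le e^{-2t}\cE(F,\ln F)$. If $F$ is covariant, $T_tF$ tends to the scalar $\bar F=\E\tr F$. Integration over $t$ then yields
\begin{equation}\label{lsi}
\operatorname{Ent}F:=\E\tr(F\ln F)-\bar F\ln\bar F\le\tfrac12\cE(F,\ln F).
\end{equation}

For $s<1$, $s\ne0$ and $x,x'>0$ we have
\[
\frac{(x^s-x'^s)(\ln x^s-\ln x'^s)}{s^2}\le\frac{(x^{s-1}-x'^{s-1})(x-x')}{s-1}.
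\]
Indeed, with $x/x'=e^{2u}$ and $\psi(u)=\sinh(u)/u$, this says $\psi(su)\le\psi((1-s)u)\psi(u)$, which holds because $|s|\le\max(1,1-s)$. In an eigenbasis of $F$, derivatives of functions of $F$ are given by divided differences. Therefore
\begin{equation}\label{sv}
\cE(F^s,\ln F^s)\le\frac{s^2}{s-1}\,\cE(F^{s-1},F).
\end{equation}

Put $[F]_s=(\E\tr F^s)^{1/s}$, extended continuously to $s=0$. Take $F=T_tA$ and $s=1-e^{2t-t_0}$, so that $\dot s=2(s-1)<0$. All powers of $F$ are covariant. Equations~\eqref{lsi} and \eqref{sv} thus give
\[
\frac d{dt}\ln[F]_s=\frac{\dot s\,s^{-2}\operatorname{Ent}(F^s)-\cE(F^{s-1},F)}{\E\tr F^s}\ge0 .
\]
Hence $[T_{t_0}A]_{s_1}\ge[A]_{s_0}$, where $s_0=1-e^{-t_0}$ and $s_1=1-e^{t_0}$ satisfy $1/s_0+1/s_1=1$.

The squared overlaps between eigenvectors of $T_{t_0}A$ and of $B$ form a doubly stochastic matrix. The scalar reverse H\"older inequality therefore gives $\E\tr((T_{t_0}A)B)\ge[T_{t_0}A]_{s_1}[B]_{s_0}\ge[A]_{s_0}[B]_{s_0}$. Now remove the added constant and use $A^{s_0}\ge A$ and $B^{s_0}\ge B$. \hfill$\square$

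\subsection{Polynomial scales: proof of Lemma~\ref{wegner}(a)}

Take $W=X$ and $t_0=2q^2/N'$. We show that $\cM_q$ acts on $A$ almost as $T_{t_0}$ does. Define
\[
\Delta(\alpha)=q|\alpha|-|I(\alpha)|=\sum_i2\lfloor k_i/2\rfloor\le\sum_ik_i(k_i-1).
\]
We claim that
\begin{equation}\label{compare}
\big|\kappa_q(|I(\alpha)|)-e^{-t_0|\alpha|}\big|\le N^{-\epsilon/2}+\frac{2\Delta(\alpha)}q+\frac{4q|\alpha|}{N'} .
\end{equation}
This is clear for $\alpha=0$. If $|I(\alpha)|>N'/2$, the last term exceeds $2$. Otherwise Eq.~\eqref{kapprox} applies, and it remains to bound $e^{-2q|I(\alpha)|/N'}-e^{-t_0|\alpha|}$ by $2\Delta/q$. That bound is trivial if $\Delta\ge q/2$. If $\Delta<q/2$, then $|I(\alpha)|\ge q/2$, and the difference is at most $(\Delta/q)\,t_0e^{-t_0/2}\le\Delta/q$.

There are at most $2m$ variables $g_a$. At most $2mq/N'$ of them belong to monomials containing a given $i$, which we write as $a\ni i$. By Eq.~\eqref{deriv},
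\[
\sum_\alpha A_\alpha^2\le1,\qquad \sum_\alpha|\alpha|A_\alpha^2=\sum_a\E\|\partial_aA\|_2^2\le\frac2{\eta^2},\qquad
\sum_\alpha\Delta(\alpha)A_\alpha^2\le\sum_i\sum_{a,a'\ni i}\E\|\partial_a\partial_{a'}A\|_2^2\le\frac{16q^2}{N'\eta^4},
\]
and likewise for $B$. Multiply Eq.~\eqref{compare} by $|A_\alpha B_\alpha|\le(A_\alpha^2+B_\alpha^2)/2$ and sum. For $\eta\ge\eta_*$ this gives
\[
\big|\E\tr(\cM_q(A)B)-\E\tr((T_{t_0}A)B)\big|\le CN^{-\epsilon/2}\eta^{-4}\le C\eta .
\]
Lemma~\ref{reverse} and Eq.~\eqref{sd} now yield $f\le(C\eta)^{(1-e^{-t_0})/2}$. Since $\lambda>0$, the exponent is bounded below by some $\gamma\in(0,1/2]$. Replacing $X$ by $Y$ changes $f$ by at most $\E\|Y-X\|_2/\eta\le\eta$, by Eq.~\eqref{close}. \hfill$\square$

\subsection{Smaller scales: proof of Lemma~\ref{wegner}(b)}

Take $W=Y$ and $\eta=\sigma$. We build a linear combination of the maps $\cM_{q-2d}$ that nearly equals the trace.

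Put $x=1-2j/N'$. Toggling one uniformly chosen element of the random $k$-subset gives
\[
x\,\kappa_k(j)=\frac k{N'}\kappa_{k-1}(j)+\Big(1-\frac k{N'}\Big)\kappa_{k+1}(j).
\]
Fix $k=q-2p$. By this recursion, each of $\kappa_k,x^2\kappa_k,\dots,x^{2p}\kappa_k$ is a convex combination of the $\kappa_{q-2d}$ with $0\le d\le2p$.

The quantity $y$ in Eq.~\eqref{kbound} is a multiple of $1-x^2$, with coefficient at most $q$. Since $q^2\ge cN$, there is a constant $y_0\in(0,1]$ such that $y\ge y_0$ whenever $q/4\le j\le N'-q/4$. With $\mathsf T_p$ the Chebyshev polynomial, define
\[
P(y)=\mathsf T_p\Big(1+\frac{y_0-y}{4p}\Big)\Big/\,\mathsf T_p\Big(1+\frac{y_0}{4p}\Big).
\]
The denominator is at least $\frac12e^{c\sqrt p}$. The numerator has modulus at most $1$ for $y_0\le y\le y_0+8p$, and at most $(y/2p)^p\le e^{y/2}$ for larger $y$. As a polynomial in $x^2$, $P$ has degree $p$, and the moduli of its coefficients sum to at most $\Lambda=(3N)^p$.

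It follows that $P(y)\kappa_k=\sum_dc_d\kappa_{q-2d}$ with $\sum_d|c_d|\le\Lambda$. The map $\mathcal T=\sum_dc_d\cM_{q-2d}$ fixes the identity. Its eigenvalue on $\chi_I$ has modulus at most $2e^{-c\sqrt p}$ if $q/4\le|I|\le N'-q/4$, and at most $\Lambda$ in all cases.

The number of sets $I$ outside this range is at most $2(4eN/q)^{q/4}\le\sqrt m$. For each nonempty one, $\tr(\chi_IA)$ and $\tr(\chi_IB)$ have mean zero by covariance, and their variances are bounded in Eq.~\eqref{deriv}. Expanding $A$ and $B$ in monomials, we obtain
\[
\E\tr(\mathcal T(A)B)\ge f^2-2e^{-c\sqrt p}-\frac\Lambda{\sqrt m\,\sigma^2}.
\]
By Eq.~\eqref{sd}, the left side is at most $C\Lambda N^{2p}\sigma$. Finally, $\Lambda N^{2p}=e^{O(\ln^4N)}$ and $m\ge2^q\ge e^{c\sqrt N}$. Hence $f^2\le3e^{-c\sqrt p}$. \hfill$\square$

\section{Lower bound on the determinant}\label{S3}

\subsection{Regularization by Clifford unitaries}

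We use two facts about the Clifford group on $n$ qubits. Its averages of polynomials of degree $(2,2)$ in the entries and their conjugates equal the Haar averages~\cite{design}. Each of its elements is, up to a phase, a product of $O(n^2)$ Hadamard, phase and CNOT gates~\cite{ag}.

\begin{lemma}\label{clifford}
For every $W\in\mathfrak A$ and $s>0$ there is a combination $U=\sum_ic_iV_i$ of $O(N)$ Clifford unitaries, with $\sum_i|c_i|\le1$, such that all singular values of $W+sU$ are at least $s\,e^{-CN^2}$.
\end{lemma}

\emph{Proof.} Suppose that $W$ has exactly $j\ge1$ singular values below $s$. Let $\Pi$ and $\Pi'$ project on the corresponding right and left singular vectors. For a uniform Clifford unitary $V$, put $F=\Pi'V\Pi$. With $\mathrm{Tr}$ the ordinary trace, the Haar moments are
\[
\E\,\mathrm{Tr}\,F^\dagger F=\frac{j^2}{D'},\qquad
\E\,\mathrm{Tr}(F^\dagger F)^2=\frac{2j^3}{D'^2-1}-\frac{j^4+j^2}{D'(D'^2-1)}\le\frac{3j^3}{D'^2}.
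\]
Regard $F$ as a $j\times j$ matrix. By the Paley-Zygmund inequality, a uniformly chosen squared singular value of $F$ is at least $j/(4D')$ with probability at least $3/16$. We can therefore fix $V$ so that $F$ has at least $j/6$ singular values that are at least $\theta=1/(2\sqrt{D'})$.

Put $\delta=\theta s/8$ and write $W_\pm=W\pm\delta V$ in blocks with respect to $\Pi$ and $\Pi'$. The complementary block has inverse of norm at most $2/s$. The two $j\times j$ Schur complements thus satisfy
\[
\|S_+-S_--2\delta F\|\le4\delta^2/s=\delta\theta/2 .
\]
So $S_+-S_-$ has at least $j/6$ singular values above $\delta\theta$. By Weyl's inequality, one of $S_\pm$ has at least $j/12$ singular values that are at least $\delta\theta/2$. The two triangular factors in the block factorization of $W_\pm$ have inverses of norm at most $2$. Consequently, one of $W_\pm$ has at most $11j/12$ singular values below $\delta\theta/8=s/(256D')$.

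Repeat this step with the new matrix and the new threshold. After $O(\ln D')=O(N)$ steps no singular value lies below the threshold, which is then at least $se^{-CN^2}$. The values of $\delta$ decrease geometrically and sum to at most $s$. \hfill$\square$

\subsection{Embedding the circuit}

\begin{lemma}\label{det}
$\E\,\ell(Y\otimes1_r+G)\ge\E\,\ell_\sigma(Y)-C/N$.
\end{lemma}

\emph{Proof.} Condition on $Y$. Fix a set $\Omega$ of $q-2b$ unmarked fermions and multiply the matrix on the left by the unitary $\chi_\Omega\otimes1$. Then $Y$ becomes $M=\chi_\Omega Y$, which has the same singular values, and $\mathcal V$ becomes $\mathcal W=\chi_\Omega\mathcal V$. The space $\mathcal W$ contains the identity and all $\chi_i\chi_j$ with $i\in\Omega$, $j\notin\Omega$. Every Pauli string is, up to a phase, a product of at most $N$ of these bilinears.

Put $k=N^5$, $L=r-k$ and $a=e^{-N}$. Let $U$ be given by Lemma~\ref{clifford} for the matrix $M^L$ and $s=a^L$.

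\emph{Step 1: a program for $U$.} Each of the three gates is a combination of at most four Pauli strings with coefficients of modulus at most one. Hence $Uy_0$ can be computed from a vector $y_0$ by $O(N^4)$ instructions of the form
\begin{equation}\label{program}
y_j=u_j\,y_{j'}+u_j'\,y_{j''},\qquad j',j''<j,\qquad u_j,u_j'\in\mathcal W,\qquad\|u_j\|,\|u_j'\|\le1 .
\end{equation}
Add trivial instructions so that there are exactly $k$ of them and $y_k=Uy_0$.

\emph{Step 2: the determinant.} Write a vector with $r$ blocks as $(x_1,\dots,x_L,y_1,\dots,y_k)$ and set $y_0=x_1$. Define $E_1,E_2\in\mathcal W\otimes M_r$ by their block rows. The first $L$ rows of $E_1$ are $-x_2,\dots,-x_L,y_k$, and its other rows vanish. The first $L$ rows of $E_2$ vanish, and its last $k$ rows are $y_j-u_jy_{j'}-u_j'y_{j''}$.

The matrices $E_1$ and $E_2$ are orthogonal, and $\|E_i\|_2\le3$. They depend on $Y$, but $G$ is independent of $Y$. Equation~\eqref{jensen} therefore lets us replace the Gaussian term by $\zeta_1E_1+\zeta_2E_2$. Here $\zeta_1,\zeta_2$ are independent complex Gaussians with standard deviations at least $cm^{-1/2}\ge2a$. For any such variable, any integer $n\ge1$ and any $u\in\mathbb C$,
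\begin{equation}\label{mahler}
\E\ln|\zeta^n-u|=\E\ln\max(|\zeta|^n,|u|)\ge\ln\max(a^n,|u|)\ge\ln|a^n-u|-\ln2 .
\end{equation}

The polynomial $\det(M\otimes1+\zeta_1E_1+\zeta_2E_2)$ has degree at most $kD'$ in $\zeta_2$. The coefficient of $\zeta_2^{kD'}$ is obtained by replacing the last $k$ block rows with those of $E_2$. The $y$-$y$ block of $E_2$ is triangular with identity diagonal, and eliminating it substitutes $y_k=Ux_1$. The remaining rows are
\[
Mx_1-\zeta_1x_2,\quad\dots,\quad Mx_{L-1}-\zeta_1x_L,\quad Mx_L+\zeta_1Ux_1 .
\]
Eliminating $x_2,\dots,x_L$ shows that the coefficient is $\pm\det(M^L+\zeta_1^LU)$. This is a polynomial of degree at most $D'$ in $\zeta_1^L$, and it is nonzero at $\zeta_1=a$. Factor first in $\zeta_2$ and then in $\zeta_1^L$, applying Eq.~\eqref{mahler} to each linear factor. The result is
\begin{equation}\label{cycle}
r\,\E\big[\ell(Y\otimes1_r+G)\,\big|\,Y\big]\ge\ell(M^L+a^LU)-\ln2-kN .
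\end{equation}

\emph{Step 3: comparison with $\ell_\sigma$.} Let $M_\sigma$ be $M$ with its singular values below $\sigma$ raised to $\sigma$. Put $F=M^L+a^LU$ and $F_\sigma=M_\sigma^L+a^LU$. Since $a\le\sigma/2$ and $\|U\|\le1$,
\[
\ell(F_\sigma)\ge L\,\ell_\sigma(Y)-\ln2 .
\]
The difference $F-F_\sigma$ has rank at most $L\,n_\sigma(Y)D'$, so at most that many eigenvalues of $FF_\sigma^{-1}$ differ from one. By the choice of $U$, each has modulus at least $a^Le^{-CN^2}(2+\|Y\|)^{-L}$. Thus
\[
\ell(F)\ge L\,\ell_\sigma(Y)-\ln2-L\,n_\sigma(Y)\big[LN+CN^2+L\ln(2+\|Y\|)\big].
\]
Because $\|Y\|\le2^N\|Y\|_2$, the bracket has second moment bounded by a power of $N$. By the Cauchy-Schwarz inequality and Lemma~\ref{wegner}(b), the last term has expectation $o(1)$. Insert this in Eq.~\eqref{cycle} and use $kN/r\le1/N$, $1-L/r\le N^{-2}$ and $\E\,\ell_\sigma(Y)\le C$. \hfill$\square$

\section{Proof of Theorem~\ref{main}}\label{S4}

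The function $u(w)=\E\,\ell(H(w)-z)$ is subharmonic in $w\in\mathbb C$. Put $u_*=\E\,\ell_{\eta_*}(X)$. Equations~\eqref{ellprop} and \eqref{close} give $u(w)\le u_*+\eta_*$ for $|w|\le2$. In the other direction, Lemmas~\ref{reduce}, \ref{det} and \ref{wegner}(a) give
\[
u(0)\ge\E\,\ell_\sigma(Y)-\frac CN\ge\E\,\ell_{\eta_*}(Y)-C\eta_*^\gamma\ln\frac1\sigma-\frac CN\ge u_*-N^{-c}.
\]
Hence $\phi=u_*+\eta_*-u$ is a nonnegative superharmonic function on the disk $|w|<2$, with $\phi(0)\le CN^{-c}$.

For $\tau=0$ the function $\phi$ is constant. For $\tau>0$ we use the bound
\begin{equation}\label{harnack}
\frac1\rho\int_{1-\rho}^1\phi(w)\,dw\le C\ln(2/\rho)\,\phi(0)\qquad(0<\rho\le1).
\end{equation}
By the Riesz decomposition, it suffices to check this for positive harmonic functions and for Green functions of the disk. For the former, and for a Green function with pole $|w_0|>3/2$, it follows from Harnack's inequality. If $|w_0|\le3/2$, the Green function is at least $\ln(4/3)$ at the origin and at most $\ln(4/|w-w_0|)$ at $w$, which again gives Eq.~\eqref{harnack}.

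Take $\rho=N^{-\ln N}$, and let $\widehat H$ denote $H$ in case (i) and $H(w)$ in case (ii). In both cases $\E\,\ell(\widehat H-z)\ge u_*-o(1)$. For fixed $\eta\in(0,1]$, Eqs.~\eqref{ellprop} and \eqref{close} and Lemma~\ref{wegner}(a) then give
\begin{equation}\label{final}
\E\big|\ell_\eta(\widehat H-z)-\ell(\widehat H-z)\big|\le\E\,\ell_\eta(X)-u_*+o(1)\le C\eta^\gamma+o(1).
\end{equation}

Since $Q<1$, the operator $h_{Q,\tau}$ is bounded. The convergence of moments~\cite{ps} therefore implies $\E\,\ell_\eta(H-z)\to\ell_\eta(h_{Q,\tau}-z)$. By the Poincar\'e inequality, the variance of $\ell_\eta(H-z)$ is at most $1/(m\eta^2)$. With Eq.~\eqref{close}, we obtain $\ell_\eta(\widehat H-z)\to\ell_\eta(h_{Q,\tau}-z)$ in $L^1$. These limits stay bounded as $\eta\to0$, again by Lemma~\ref{wegner}(a). Letting $\eta\to0$ in Eq.~\eqref{final} gives, for every $z$,
\[
\frac1D\ln|\det(\widehat H-z)|\longrightarrow\tr\ln|h_{Q,\tau}-z|=\int\ln|z'-z|\,d\nu_{Q,\tau}(z')\qquad\text{in }L^1 .
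\]
Moreover, $\E\|\widehat H\|_2^2$ is bounded. Under this condition, convergence in probability of the logarithmic potentials for almost every $z$ implies weak convergence in probability of the eigenvalue distributions~\cite{tv,tao}. This proves Theorem~\ref{main}. \hfill$\square$

\section{Proof of Theorem~\ref{narrow}}\label{S5}

In law, $\sqrt m\,H=a_+S_1+ia_-S_2$. Here $a_\pm=\sqrt{(1\pm\tau)/2}$, and $S_1,S_2$ are independent sums $\sum_{|I|=q}g_I\chi_I$ with standard real Gaussian coefficients. Every $\chi_I$ anticommutes with the same number $d\ge1$ of the others.

By Schur's inequality, $D^{-1}\sum_j|z_j|^2\le\|VHV^{-1}\|_2^2$ for every invertible $V$. Choose $V=e^{sS_1}e^{isa_-S_2}e^{-sS_1}$ with $s>0$. The maps $\mathcal S_j=[S_j,\cdot\,]$ are self-adjoint for the trace inner product, so
\begin{equation}\label{sim}
\|VHV^{-1}\|_2^2=\tr\Big(H^\dagger\,e^{-s\mathcal S_1}e^{-isa_-\mathcal S_2}e^{2s\mathcal S_1}e^{isa_-\mathcal S_2}e^{-s\mathcal S_1}H\Big).
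\end{equation}
Expand in $s$. We may take expectations term by term, because $\|S_j\|$ has all exponential moments. The constant term has mean $1$, and terms of odd order have mean zero.

The second-order part of the product of exponentials is $2ia_-s^2[\mathcal S_1,\mathcal S_2]$. Put $R=i[S_1,S_2]$. Then $m[H,H^\dagger]=-2a_+a_-R$ and $\E\tr R^2=4md$. The second-order term of Eq.~\eqref{sim} therefore has mean
\[
2a_-s^2\,\E\tr\big(R\,[H,H^\dagger]\big)=-16a_+a_-^2s^2d .
\]

For the higher orders we use the bound
\begin{equation}\label{wick}
\big|\E\tr\big(S_{j_0}\,\mathcal S_{j_1}\cdots\mathcal S_{j_{2k}}S_{j_{2k+1}}\big)\big|\le(2k+1)!!\;m\,k!\,d^k\,4^k=m\,(2k+1)!\,(2d)^k .
\end{equation}
To prove it, fix one of the at most $(2k+1)!!$ Wick pairings and choose its $k+1$ monomials from the inside out. The first has $m$ choices. The nested commutator vanishes unless each new monomial anticommutes with one already chosen, so the $i$th new monomial has at most $id$ choices. Each nonzero term has modulus at most $4^k$.

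In Eq.~\eqref{sim}, the words without $\mathcal S_2$ sum to the identity. Any other term with nonzero mean contains $S_2$ at least twice, and so carries a factor $a_-^2$. Once this factor is removed, the moduli of the coefficients at order $2k$ sum to at most $4(6s)^{2k}/(m\,(2k)!)$. Put $x=72s^2d$ and assume $x\le1/4$. Since $a_+\ge2^{-1/2}$, Eq.~\eqref{wick} gives
\[
\E\|VHV^{-1}\|_2^2\le1-a_-^2\Big(\frac{2a_+}9x-4\sum_{k\ge2}(2k+1)x^k\Big)\le1-a_-^2\Big(\frac x7-32x^2\Big).
\]
For $x=1/448$ the right side equals $1-(1-\tau)/12544$, which proves Theorem~\ref{narrow}. \hfill$\square$

\end{document}
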